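# Tighter Upper Bounds from Low-Degree Bid Prices in Network Revenue Management Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a sequence of upper bounds on the optimal total expected revenue in network revenue management with independent, possibly nonstationary, requests. The bound of degree $d$ uses Lagrange multipliers that are sums of terms, each depending on at most $d$ requests. Degree zero gives the deterministic linear program. Degree one is at least as tight as the time-dependent bid price bound of Kunnumkal and Topaloglu (2010).

Suppose that an itinerary uses at most $L$ flight legs and at most a fraction $1/B\le 1/2$ of the capacity of each. Suppose also that the expected demand on a leg is at most $\theta\ge1$ times its capacity, and let $\ell=\ln(L\theta B)$. We show that the gap between the bound of degree $d\ge1$ and the optimal revenue, as a fraction of the value of the deterministic linear program, is
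$$O\left(\frac{\ell^{3/2}}{d\sqrt B}+\frac{\sqrt{L\ell}}{B}\right),$$
whatever the fares and the number of legs. The first term is sharp up to its logarithmic factor. In contrast, the time-dependent bid price, revenue allocation and randomized linear programming bounds can all have gaps of order $1/\sqrt B$. For any fixed $\varepsilon>0$, a randomized algorithm brings the first term down to $\varepsilon/\sqrt B$ in quasi-polynomial time.

---

Bid prices serve two purposes in network revenue management. They tell an airline which itinerary requests to accept, and they yield upper bounds that tell how much revenue a policy may be losing. Such bounds matter because the dynamic program has a number of states that is exponential in the number of flight legs.

The classical bound $\hat Z$ comes from the deterministic linear program, which assigns one constant price to each leg; see Talluri and van Ryzin (1998). Kunnumkal and Topaloglu (2010) use a Lagrange multiplier for each leg, itinerary and time period. Their main result is that the resulting bound $\hat\zeta$ satisfies $V\le\hat\zeta\le\hat Z$, where $V$ is the optimal total expected revenue. This result does not say how much of the gap is closed. With $B$ seats on each leg, both bounds can exceed $V$ by a fraction of order $1/\sqrt B$.

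In this paper, we view these bounds as the start of a sequence. A multiplier has degree $d$ if it is a sum of terms that each depend on the requests in at most $d$ periods. Writing $\zeta_d$ for the best bound from such multipliers, we prove that
$$V\le\dots\le\zeta_2\le\zeta_1\le\hat\zeta\le\zeta_0=\hat Z,$$
and that the term of order $1/\sqrt B$ in the worst-case gap decays like $1/d$, up to logarithmic factors. The rate does not depend on the number of legs, and it needs neither stationarity nor nondegeneracy.

The proof rests on one observation. Low-degree multipliers detect only the low-degree part of a capacity violation. If we make each decision after resampling a small fraction $\delta$ of the past requests, then the high-degree part almost vanishes and the expected revenue stays the same. The only new error is $\delta$ times a martingale of size about $\sqrt B$.

Several other refinements of the deterministic linear program are known. Adelman (2007) uses affine value function approximations. Under unit capacity consumption, his bound equals $\hat\zeta$; see Tong and Topaloglu (2014) and Vossen and Zhang (2015). Topaloglu (2009) obtains a tighter bound by allocating revenues to single-leg dynamic programs, and Kunnumkal and Talluri (2016) show that it matches the best separable approximation. Laumer and Barz (2023) study nonseparable approximations. Talluri and van Ryzin (1999) reveal the demand in advance, and Brown and Smith (2014) add penalties for using this information.

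Performance guarantees are available in several regimes. Ma, Rusmevichientong, Sumida and Topaloglu (2020) earn a fraction $1/(1+L)$ of the optimal revenue under unit consumption; see also Ma, MacRury and Zhang (2024). Bumpensanti and Wang (2020) and Vera and Banerjee (2021) obtain bounded loss under stationary demand, with constants that depend on the instance. Anari, Niazadeh, Saberi and Shameli (2019) give a convergent sequence of relaxations for nested constraints of bounded depth. Cetin, Chen, Goldberg and Zhang (2025) reach an error of $\varepsilon$ per period, even with correlated requests, with work exponential in a power of $1/\varepsilon$. We know of no earlier bound that is computable in quasi-polynomial time and has relative gap $o(1/\sqrt B)$ uniformly over networks and nonstationary demands, even for fixed $L\ge2$ and $\theta$.

Our tools come from earlier work. Martingale bid prices appear in Akan and Ata (2009). Restricting the dual variables of a stochastic program to linear or polynomial functions is proposed by Kuhn, Wiesemann and Georghiou (2011) and Bampou and Kuhn (2011). Our resampling operator is the noise operator of discrete Fourier analysis; see O'Donnell (2014). To make fractional decisions integral, we combine the digit-by-digit rounding of Lovász, Spencer and Vesztergombi (1986) with known online vector balancing theorems. What is new is the smoothing argument and the rate of convergence in $d$ that it gives.

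The paper has four contributions. 1) We place $\hat\zeta$ in a decreasing sequence of upper bounds. 2) We bound the gap of every member of this sequence. 3) We give a randomized algorithm that computes a bound and a nearly matching policy in time polynomial for each fixed $d$. 4) We show that the rate in $d$ is sharp up to a logarithmic factor and that the standard bounds do not improve on order $1/\sqrt B$. Our guarantee improves on this order only when $d$ grows polylogarithmically and $B$ is large relative to $L\ell$. The running time is then quasi-polynomial rather than polynomial.

Section 1 sets up the problem and Section 2 defines the bounds. Section 3 gives the smoothing argument, and Section 4 proves the main result, Proposition 5. Section 5 computes the multipliers. Section 6 gives lower bounds on the gaps.

## 1 PROBLEM FORMULATION

There are $m$ flight legs, indexed by $i$, a set $\mathcal J$ of itineraries, indexed by $j$, and time periods $t=1,\dots,\tau$. Leg $i$ has capacity $c_i>0$. A sale of itinerary $j$ earns $f_j\ge0$ and uses $a_{ij}\ge0$ units on leg $i$.

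The itinerary requested in period $t$ is $D_t$. The variables $D=(D_1,\dots,D_\tau)$ are independent, with $\mathbb P\{D_t=j\}=p_{jt}$. A dummy itinerary represents the absence of a request. A policy accepts or rejects each request on arrival without exceeding the capacities. We write $V$ for the largest total expected revenue of a policy. Randomization does not increase this value.

Functions of $D$ are defined on the finite set of sequences with positive probability. We write $\mathbb E_t$ for expectation given $D_1,\dots,D_t$, and we let $\|g\|=(\mathbb E g^2)^{1/2}$ and $[x]^+=\max\{x,0\}$.

The deterministic linear program maximizes $\sum_j f_jw_j$ subject to $\sum_ja_{ij}w_j\le c_i$ and $0\le w_j\le\sum_tp_{jt}$. By duality, its value is
$$\hat Z=\min_{\mu\in\mathbb R_+^m}\Big\{\sum_ic_i\mu_i+\sum_{t,j}p_{jt}\Big[f_j-\sum_ia_{ij}\mu_i\Big]^+\Big\}.\tag{1}$$
With $r^\alpha_{it}=\sum_{s\ge t}\sum_jp_{js}\alpha_{ijs}$, the bound of Kunnumkal and Topaloglu (2010) is
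$$\hat\zeta=\min_{\alpha\ge0}\Big\{\sum_ic_ir^\alpha_{i1}+\sum_{t,j}p_{jt}\Big[f_j-\sum_ia_{ij}\big(\alpha_{ijt}+r^\alpha_{i,t+1}\big)\Big]^+\Big\}.\tag{2}$$
They prove that $V\le\hat\zeta\le\hat Z$.

Let $L\ge1$ be the largest number of legs used by an itinerary, and put
$$B=\min_{i,j:\,a_{ij}>0}\frac{c_i}{a_{ij}},\qquad \theta=\max\Big\{1,\ \max_i\frac{\sum_{t,j}a_{ij}p_{jt}}{c_i}\Big\},\qquad \ell=\ln(L\theta B),\qquad \eta=\frac1{L\theta B}.$$
We assume throughout that $B\ge2$ and $\hat Z>0$. Changing the unit of capacity on a leg affects none of the revenues or bounds. We may therefore take
$$c_i=B\quad\text{and}\quad a_{ij}\le1\qquad\text{for all } i,j.$$
Since $w_j=\sum_tp_{jt}/\theta$ is feasible for the deterministic linear program,
$$\sum_{t,j}f_jp_{jt}\le\theta\hat Z.\tag{3}$$

## 2 LAGRANGIAN RELAXATION WITH LOW-DEGREE MULTIPLIERS

A *fractional rule* $u$ is a sequence of functions $u_t=u_t(D_1,\dots,D_t)\in[0,1]$, which need not respect the capacities. Its expected revenue and its consumption on leg $i$ are
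$$\operatorname{Rev}(u)=\mathbb E\sum_tf_{D_t}u_t,\qquad U_i(u)=\sum_ta_{iD_t}u_t.$$
A *relaxed solution* $(u,z)$ consists of a fractional rule and functions $z_i=z_i(D)\in[0,B]$. The rule respects the capacities exactly when we can take $z_i=U_i(u)$ for all $i$.

We relax these equalities with real-valued multipliers $\mu_i=\mu_i(D)$ and obtain the Lagrangian
$$\Lambda(u,z,\mu)=\operatorname{Rev}(u)+\sum_i\mathbb E\big[\mu_i\,(z_i-U_i(u))\big].$$
Since $a_{iD_t}u_t$ is known in period $t$, we have $\mathbb E[\mu_ia_{iD_t}u_t]=\mathbb E[(\mathbb E_t\mu_i)\,a_{iD_t}u_t]$. Hence $\Lambda$ is maximized over the relaxed solutions by
$$u_t=\mathbf 1\Big(f_{D_t}\ge\sum_ia_{iD_t}\mathbb E_t\mu_i\Big),\qquad z_i=B\,\mathbf 1(\mu_i>0).\tag{4}$$
Thus $\mathbb E_t\mu_i$ acts as the bid price of leg $i$ in period $t$. The maximum value is
$$\Psi(\mu)=B\sum_i\mathbb E[\mu_i]^++\sum_t\mathbb E\Big[f_{D_t}-\sum_ia_{iD_t}\mathbb E_t\mu_i\Big]^+,\tag{5}$$
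where the positive parts are taken inside the expectations.

Let $\mathcal P_d$ be the linear span of the functions of $D$ that depend on at most $d$ of its coordinates. We define
$$\zeta_d=\inf\{\Psi(\mu):\mu_i\in\mathcal P_d\text{ for all } i\}.$$
The following proposition locates the two earlier bounds in this sequence.

**Proposition 1** *For all $d\ge1$, we have $V\le\zeta_{d+1}\le\zeta_d\le\hat\zeta\le\zeta_0=\hat Z$.*

**Proof** Let $u$ be the decisions of an optimal deterministic policy and let $z_i=U_i(u)$. Then $V=\Lambda(u,z,\mu)\le\Psi(\mu)$ for every $\mu$. The bounds decrease in $d$ because the spaces $\mathcal P_d$ increase.

The space $\mathcal P_0$ consists of the constants, and raising a negative constant to zero does not increase (5). Hence $\zeta_0=\hat Z$ by (1). The inequality $\hat\zeta\le\hat Z$ was recalled in Section 1.

It remains to show that $\zeta_1\le\hat\zeta$. Given $\alpha\ge0$, let $\mu_i=\sum_s\alpha_{i,D_s,s}$. This function is nonnegative and lies in $\mathcal P_1$. It satisfies $\mathbb E\mu_i=r^\alpha_{i1}$ and
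$$\mathbb E_t\mu_i=\sum_{s\le t}\alpha_{i,D_s,s}+r^\alpha_{i,t+1}\ge\alpha_{i,D_t,t}+r^\alpha_{i,t+1}.$$
Therefore $\Psi(\mu)$ is at most the objective value of $\alpha$ in (2). $\square$

## 3 SMOOTHING A RELAXED SOLUTION

We fix $d\ge1$ in Sections 3 to 5. It is convenient to limit the size of the multipliers, so we let
$$R=\theta\hat Z/\eta,\qquad\mathcal M=\{\mu:\mu_i\in\mathcal P_d\text{ and }\|\mu_i\|\le R\text{ for all } i\}.$$
Let $\Pi_d$ be the orthogonal projection onto $\mathcal P_d$. The *penalized value* of a relaxed solution is
$$\Phi(u,z)=\min_{\mu\in\mathcal M}\Lambda(u,z,\mu)=\operatorname{Rev}(u)-R\sum_i\big\|\Pi_d\big(U_i(u)-z_i\big)\big\|.\tag{6}$$
A relaxed solution with a large penalized value may still violate the capacities badly, since the penalty sees only the projection of $U_i(u)-z_i$. We now repair this.

Let $\delta=\min\{1,2\ell/d\}$. Form $D'$ from $D$ by treating the periods independently: with probability $1-\delta$ keep $D_t$, and with probability $\delta$ replace it by a fresh draw from the same distribution. Then $D'$ has the same distribution as $D$. Define $Tg(D)=\mathbb E[g(D')\mid D]$.

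We use the following standard facts; see Chapter 8 of O'Donnell (2014). Every function of $D$ has an orthogonal decomposition $g=\sum_Sg_S$ over the sets $S$ of periods. The component $g_S$ depends only on the requests in $S$, and it averages to zero over any one of them. Moreover,
$$\Pi_dg=\sum_{|S|\le d}g_S,\qquad Tg=\sum_S(1-\delta)^{|S|}g_S.$$
Our choice of $\delta$ gives $(1-\delta)^{d+1}\le e^{-2\ell}=\eta^2$, so
$$\|Tg\|\le\|\Pi_dg\|+\eta^2\|g\|.\tag{7}$$

Given a fractional rule $u$, we define its *smoothed rule* $\bar u$ by
$$w_t(j)=\mathbb E\big[u_t(D'_1,\dots,D'_{t-1},j)\mid D_1,\dots,D_{t-1}\big],\qquad\bar u_t=w_t(D_t).\tag{8}$$
The smoothed rule perturbs the past requests but keeps the current one. It is again a fractional rule. The key step of the paper is that it nearly respects the capacities, with a relative error governed by
$$\kappa=\frac{2\ell^{3/2}}{d\sqrt B}.$$

**Proposition 2** *If $\Phi(u,z)\ge0$, then $\operatorname{Rev}(\bar u)=\operatorname{Rev}(u)$ and, for every leg $i$,*
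$$\mathbb P\big\{(1-\kappa)\,U_i(\bar u)>(1+\kappa)B+1\big\}\le5\eta.$$

**Proof** Since $D'$ is distributed as $D$, we have $\mathbb Ew_t(j)=\mathbb Eu_t(D_1,\dots,D_{t-1},j)$. Since $D_t$ is independent of the earlier requests, the two rules have the same expected revenue.

Fix a leg $i$ and let $g=U_i(u)-z_i$. By (3), (6) and $\Phi(u,z)\ge0$,
$$\|\Pi_dg\|\le\operatorname{Rev}(u)/R\le\eta.$$
The sum $\sum_ta_{iD_t}$ has independent terms in $[0,1]$, so its mean and variance are at most $\theta B$. Its norm is therefore at most $2\theta B$. As it dominates $U_i(u)$, we get $\|g\|\le3\theta B$. Now (7) gives $\|Tg\|\le\eta+3\theta B\eta^2\le4\eta$. Since $Tz_i\le B$, Markov's inequality yields
$$\mathbb P\{TU_i(u)>B+1\}\le\mathbb P\{Tg>1\}\le4\eta.\tag{9}$$

Next we compute $TU_i(u)$. Given $D$, the request $D'_t$ is independent of $D'_1,\dots,D'_{t-1}$. Averaging first over these earlier requests, we obtain
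$$T(a_{iD_t}u_t)=(1-\delta)\,a_{iD_t}w_t(D_t)+\delta\sum_jp_{jt}a_{ij}w_t(j).$$
Let $Y_t=a_{iD_t}\bar u_t\in[0,1]$ and $A=\sum_t\mathbb E_{t-1}Y_t$. The last sum in the display equals $\mathbb E_{t-1}Y_t$. Adding over $t$ gives the identity
$$TU_i(u)=(1-\delta)\,U_i(\bar u)+\delta A.\tag{10}$$

Finally, we compare $A$ with $U_i(\bar u)$. Let $\lambda=\sqrt{\ell/B}$. By convexity,
$$\mathbb E_{t-1}e^{\lambda Y_t}\le1+(e^\lambda-1)\mathbb E_{t-1}Y_t\le\exp\big((e^\lambda-1)\mathbb E_{t-1}Y_t\big).$$
Conditioning successively shows that $\mathbb E\exp\big(\lambda U_i(\bar u)-(e^\lambda-1)A\big)\le1$. Thus, except with probability $e^{-\ell}=\eta$,
$$A\ge\frac{\lambda U_i(\bar u)-\ell}{e^\lambda-1}\ge(1-\lambda)\,U_i(\bar u)-\lambda B.\tag{11}$$
The second inequality uses $\lambda/(e^\lambda-1)\ge e^{-\lambda}\ge1-\lambda$ and $\ell/(e^\lambda-1)\le\ell/\lambda=\lambda B$.

By (9), (10) and (11), except with probability $5\eta$,
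$$(1-\delta\lambda)\,U_i(\bar u)\le(1+\delta\lambda)B+1.$$
The result follows because $\delta\lambda\le\kappa$. $\square$

## 4 TIGHTNESS OF THE UPPER BOUNDS

We now turn the smoothed rule into a policy. Rounding each decision independently would add an error of order $\sqrt B$ and undo the gain of Section 3. We instead use two published results. In both, vectors $y_1,\dots,y_\tau\in\mathbb R^m$ of Euclidean length at most one are fixed in advance and revealed one at a time. A randomized algorithm must choose a sign $\sigma_t\in\{-1,1\}$ on seeing $y_t$.

**(A)** (Kulkarni, Reis and Rothvoss 2024.) There are an absolute constant $C_0$ and an online algorithm such that $\mathbb E\exp\big(\langle e,\sum_t\sigma_ty_t\rangle^2/C_0^2\big)\le2$ for every unit vector $e$.

**(B)** (Alweiss, Liu and Sawhney 2021.) For every $\beta\in(0,1/2]$, there is a polynomial-time online algorithm such that, with probability at least $1-\beta$, every coordinate of $\sum_t\sigma_ty_t$ has absolute value $O(\ln(m\tau/\beta))$.

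Multiplying all signs by one independent fair sign preserves both statements. We may therefore assume that each $\sigma_t$ has mean zero. For a sufficiently large absolute constant $C$, let
$$\Delta_1=C\sqrt{L\ell},\qquad\Delta_2=C\sqrt L\,\ln(m\tau).$$

**Proposition 3** *Suppose that $v_t\in[0,1]$ is computed in period $t$ from $D_1,\dots,D_t$ and possibly from randomness independent of $D$. There is an online randomized procedure that produces $X_t\in\{0,1\}$ with*
$$\mathbb E[X_t\mid D,v]\ge v_t-\frac1{\theta B},\qquad\mathbb P\{U_i(X)>U_i(v)+\Delta\}\le2\eta\quad\text{for all } i,$$
*where $\Delta=\Delta_1$. If $B\le\tau$, then there is also a polynomial-time procedure with $\Delta=\Delta_2$.*

**Proof** Let $q=\lceil\log_2(\theta B)\rceil$, and round $v_t$ down to a multiple $v_t^q$ of $2^{-q}$. We run $q$ independent copies of a signing algorithm. In period $t$, we do the following for $k=q,\dots,1$.

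- If $v_t^k$ is an odd multiple of $2^{-k}$, we give copy $k$ the vector $(a_{iD_t}/\sqrt L)_i$, receive a sign $\sigma$, and set $v_t^{k-1}=v_t^k+\sigma2^{-k}$.
- Otherwise, we give copy $k$ the zero vector and set $v_t^{k-1}=v_t^k$.

All of these vectors have length at most one. Each $v_t^k$ is a multiple of $2^{-k}$ in $[0,1]$, so $X_t=v_t^0$ is binary.

The input of copy $k$ is determined by $D$, $v$ and the copies with larger index. Conditional on these, the input is a fixed sequence and the signs of copy $k$ have mean zero. Hence $\mathbb E[X_t\mid D,v]=v_t^q$, which proves the first claim.

Let $W_k$ be coordinate $i$ of the final signed sum of copy $k$. Then
$$U_i(X)-U_i(v)\le\sqrt L\,W,\qquad\text{where }W=\sum_{k=1}^q2^{-k}W_k.$$
With algorithm (A), we have $\mathbb E\exp(W_k^2/C_0^2)\le2$ for each $k$. Since $e^{x^2}$ is convex and the weights $2^{-k}$ add up to less than one, the same bound holds for $W$. Markov's inequality gives $\mathbb P\{W>C_0\sqrt\ell\}\le2\eta$.

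With algorithm (B), take $\beta=\eta/q$. Except with probability $\eta$, every $|W_k|$ is $O(\ln(m\tau q/\eta))$. This is $O(\ln(m\tau))$, because $L\le m$, $\theta\le\tau$ and $2\le B\le\tau$. $\square$

For either value of $\Delta$, let
$$\gamma=1-2\kappa-\frac{\Delta+3}B.$$
When $\gamma>0$, we associate a policy with a fractional rule $u$ as follows. We apply Proposition 3 to $v=\gamma\bar u$, and we accept the request in period $t$ if $X_t=1$ and enough capacity remains. The variables $X_t$ are computed without regard to which requests were actually accepted.

**Proposition 4** *If $\gamma>0$ and $\Phi(u,z)\ge0$, then this policy has total expected revenue at least $\gamma\,\Phi(u,z)-8\hat Z/B$.*

**Proof** Let $\rho=\kappa+(\Delta+3)/B$, so that $0<\gamma=1-\kappa-\rho\le(1-\rho)(1-\kappa)$. Outside the exceptional event of Proposition 2,
$$U_i(v)\le(1-\rho)\big((1+\kappa)B+1\big)\le(1+\kappa)B+1-\rho B=B-\Delta-2.$$
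Together with Proposition 3, this gives
$$\mathbb P\{U_i(X)>B-2\}\le7\eta\qquad\text{for all } i.\tag{12}$$

A request with $X_t=1$ is refused only if one of its at most $L$ legs satisfies $\sum_{s<t}a_{iD_s}X_s>B-1$. For a fixed leg, this event is independent of $D_t$, and it has probability at most $7\eta$ by (12). By (3), the expected revenue lost through such refusals is at most
$$7L\eta\sum_{t,j}f_jp_{jt}\le7\hat Z/B.$$
On the other hand, Propositions 2 and 3, together with (3) and (6), give
$$\mathbb E\sum_tf_{D_t}X_t\ge\gamma\operatorname{Rev}(u)-\frac1{\theta B}\sum_{t,j}f_jp_{jt}\ge\gamma\,\Phi(u,z)-\hat Z/B.$$
Subtracting the loss completes the proof. $\square$

We can now prove the main result.

**Proposition 5** *Under the assumptions of Section 1, for every $d\ge1$, we have $V\le\zeta_d\le\hat\zeta\le\hat Z$ and*
$$\zeta_d-V\le\left[\frac{4\,\ell^{3/2}}{d\sqrt B}+\frac{C\sqrt{L\ell}+11}{B}\right]\hat Z,\tag{13}$$
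*where $C$ is an absolute constant.*

**Proof** The chain of inequalities is Proposition 1. Take $\Delta=\Delta_1$, so that the bracket in (13) equals $1-\gamma+8/B$. If $\gamma\le0$, then (13) follows from $\zeta_d\le\hat Z$.

Suppose that $\gamma>0$. The set of relaxed solutions and the set $\mathcal M$ are compact convex subsets of finite-dimensional spaces. The function $\Lambda$ is affine in $(u,z)$ and affine in $\mu$. By the minimax theorem, some relaxed solution satisfies
$$\Phi(u,z)=\min_{\mu\in\mathcal M}\Psi(\mu)\ge\zeta_d\ge0.$$
Proposition 4 gives $V\ge\gamma\zeta_d-8\hat Z/B$. Since $\zeta_d\le\hat Z$, we obtain $\zeta_d-V\le(1-\gamma+8/B)\hat Z$. $\square$

For fixed $L$ and $\theta$, the choice $d=\lceil\ell^2\rceil$ already makes the relative gap $o(1/\sqrt B)$ as $B$ grows. This holds uniformly over networks, fares and request probabilities.

## 5 CHOOSING THE LAGRANGE MULTIPLIERS

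The expectations in (5) range over exponentially many request sequences. However, the multipliers lie in a space whose dimension is polynomial for each fixed $d$. We can therefore use stochastic gradient steps, with the standard analysis of Nemirovski, Juditsky, Lan and Shapiro (2009). We count operations on real numbers and random draws. We assume that $B\le\tau$, since otherwise every request can be accepted.

**Proposition 6** *Suppose that $B\le\tau$, and let $d\ge1$ and $\beta\in(0,1)$. There is a randomized algorithm, with running time polynomial in $m$, $(|\mathcal J|\tau)^d$ and $1/\beta$, that returns a number $\tilde\zeta$ and a policy whose decisions can be computed within the same time. With probability at least $1-\beta$, we have $V\le\tilde\zeta\le\hat\zeta$ and*
$$\tilde\zeta-V\le\Big[2\kappa+\frac{\Delta_1+15}B\Big]\hat Z,\qquad\tilde\zeta-\tilde V\le\Big[2\kappa+\frac{\Delta_2+15}B\Big]\hat Z,$$
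*where $\tilde V$ is the total expected revenue of the returned policy.*

**Proof** *A basis.* For each period, choose an orthonormal basis of the functions of $D_t$ that contains the constant one. The products of these basis functions with at most $d$ nonconstant factors form an orthonormal basis $\chi_1,\dots,\chi_N$ of $\mathcal P_d$, where $N\le(|\mathcal J|\tau+1)^d$. We have $\mathbb E_t\chi_n=\chi_n$ if all nonconstant factors of $\chi_n$ belong to periods up to $t$, and $\mathbb E_t\chi_n=0$ otherwise. Thus (4) is easy to evaluate. We identify multipliers with their coefficient vectors, so that $\mathcal M$ is a product of $m$ Euclidean balls of radius $R$.

*Gradient steps.* Start with $\mu^1=0$. Given $\mu^k$, let $(u^k,z^k)$ be the relaxed solution (4). Then
$$\Lambda(u^k,z^k,\mu)=\operatorname{Rev}(u^k)+\langle g^k,\mu\rangle,\qquad g^k_{in}=\mathbb E\big[\chi_n\,(z_i^k-U_i(u^k))\big].$$
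One fresh request sequence gives an unbiased estimate $\hat g^k$ of $g^k$. Since $|z_i^k-U_i(u^k)|\le\tau$, its expected squared length is at most $G^2=mN\tau^2$.

We take $K$ steps of size $h=R\sqrt m/(G\sqrt K)$, letting $\mu^{k+1}$ be the projection of $\mu^k-h\hat g^k$ onto $\mathcal M$. Telescoping the squared distances to any $\mu\in\mathcal M$ gives
$$\sum_{k=1}^K\langle\hat g^k,\mu^k-\mu\rangle\le\frac{mR^2}{2h}+\frac h2\sum_{k=1}^K|\hat g^k|^2.$$
The errors $g^k-\hat g^k$ are martingale differences. Hence $\mathbb E\langle g^k-\hat g^k,\mu^k\rangle=0$, and their sum has expected length at most $G\sqrt K$. It follows that
$$\mathbb E\max_{\mu\in\mathcal M}\frac1K\sum_{k=1}^K\langle g^k,\mu^k-\mu\rangle\le\frac{2RG\sqrt m}{\sqrt K}.\tag{14}$$

Let $\tilde\mu$, $u$ and $z$ be the averages of the $K$ iterates. Note that $\langle g^k,\mu^k-\mu\rangle=\Psi(\mu^k)-\Lambda(u^k,z^k,\mu)$. Since $\Psi$ is convex, the maximum in (14) is at least $\Psi(\tilde\mu)-\Phi(u,z)$, which is nonnegative. Since $R/\hat Z=L\theta^2B\le m\tau^3$, Markov's inequality shows that a polynomial $K$ ensures
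$$\Psi(\tilde\mu)\le\Phi(u,z)+\hat Z/B$$
with probability at least $1-\beta/2$.

*The bound.* By (5), the quantity $\Psi(\tilde\mu)-\sum_{t,j}f_jp_{jt}$ is the mean of a variable whose absolute value is at most $B\sum_i|\tilde\mu_i|+\sum_{t,i}|\mathbb E_t\tilde\mu_i|$. This variable has norm at most $2m\tau R$. By Chebyshev's inequality, polynomially many samples give an estimate $\hat\Psi$ within $\hat Z/B$ of $\Psi(\tilde\mu)$, with probability at least $1-\beta/2$. We return $\tilde\zeta=\min\{\hat\zeta,\hat\Psi+\hat Z/B\}$. When both steps succeed,
$$V\le\tilde\zeta\le\min\{\hat\zeta,\ \Phi(u,z)+3\hat Z/B\}.\tag{15}$$

If $\Phi(u,z)<0$, then both remaining claims follow from (15). Each of them is also immediate if the corresponding $\gamma$ is nonpositive, in which case any policy will do. We exclude these cases from now on. Proposition 4 with $\Delta=\Delta_1$ then gives $V\ge\gamma\tilde\zeta-11\hat Z/B$, which implies the first claim.

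*The policy.* We use the policy of Proposition 4 with $\Delta=\Delta_2$, replacing the expectation in (8) by an average over $\lceil\tau^2/\eta^2\rceil$ perturbed histories. These averages are unbiased given $D$. The sum of their absolute errors over the horizon has mean at most $\eta$, so it exceeds one with probability at most $\eta$.

In place of (12), we therefore have $\mathbb P\{U_i(X)>B-1\}\le8\eta$. The rest of the proof of Proposition 4 gives $\tilde V\ge\gamma\,\Phi(u,z)-9\hat Z/B$. By (15), $\tilde V\ge\gamma\tilde\zeta-12\hat Z/B$, which implies the second claim. $\square$

Taking $d=\lceil4\ell^{3/2}/\varepsilon\rceil$ gives $2\kappa\le\varepsilon/\sqrt B$. Since $\ell\le\ln(m\tau^2)$, the running time is quasi-polynomial in $m$, $|\mathcal J|$ and $\tau$ for fixed $\varepsilon$ and $\beta$.

## 6 WORST-CASE GAPS OF THE DIFFERENT BOUNDS

### 6.1 Other Approaches for Computing Upper Bounds

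The revenue allocation bound $Z^{\rm RA}$ of Topaloglu (2009) splits the fare of each itinerary in each period among the legs. It solves one dynamic program per leg, enforcing only the capacity of that leg, and minimizes the sum of the optimal values over the splits. Proposition 7 of Kunnumkal and Topaloglu (2010) shows that $Z^{\rm RA}\le\hat\zeta$. The randomized linear programming bound $Z^{\rm RLP}$ is the expected value of the deterministic linear program when realized demands replace expected demands. Even the better of these two bounds can have a gap of order $1/\sqrt B$.

**Proposition 7** *There is an absolute constant $c_0>0$ such that, for every integer $B\ge2$, some instance with three legs, $L=2$ and $\theta=3/2$ satisfies*
$$\min\{Z^{\rm RA},Z^{\rm RLP}\}-V\ge c_0\hat Z/\sqrt B.$$

**Proof** Each leg has $B$ seats, and a sale takes one seat on each leg that it uses. The requests arrive in five consecutive blocks of $B$ periods.

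| Block | Legs used | Fare | Request probability per period |
|---|---|---|---|
| 1 | 1 | 2 | 1/2 |
| 2 | 2 | 2 | 1/2 |
| 3 | 1 and 2 | 1 | 1 |
| 4 | 3 | 1 | 1 |
| 5 | 3 | 2 | 1/2 |

We have $\hat Z=4B$. Let $N_i$ be the number of requests with fare two on leg $i$. These are independent binomial variables with parameters $B$ and $1/2$. The optimal revenue is $V=V'+V''$, where $V'$ comes from legs 1 and 2, and $V''$ from leg 3.

On legs 1 and 2, it is optimal on every sample path to accept all requests with fare two and then $B-\max\{N_1,N_2\}$ connecting requests. Hence
$$V'=5B/2-\mathbb E|N_1-N_2|/2.$$
On leg 3, saving $k$ seats for block 5 earns $B-k+2\,\mathbb E\min\{N_3,k\}$. Hence
$$V''=3B/2-\min_k\mathbb E|N_3-k|.$$
With the demand revealed, leg 3 earns $B+N_3$, so $Z^{\rm RLP}\ge V'+3B/2$.

Now consider the single-leg problem on leg $i\in\{1,2\}$. It can accept all requests in blocks 1 and 2 and the first $B-N_i$ requests in block 3. Since $N_1$ and $N_2$ have the same distribution, legs 1 and 2 then accept each request with the same probability. Leg 3 can follow its optimal policy. Each leg can match the acceptance probabilities of the requests that do not use it by randomizing. All three legs thus agree on all acceptance probabilities. Under any split of the fares, their revenues add up to $5B/2+V''$, so $Z^{\rm RA}\ge5B/2+V''$.

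Both $\mathbb E|N_1-N_2|$ and $\min_k\mathbb E|N_3-k|$ are at least a constant multiple of $\sqrt B$, which proves the result. $\square$

### 6.2 Sharpness of the Rate in the Degree

We finish by showing that the first term in (13) is sharp apart from the factor $\ell^{3/2}$.

**Proposition 8** *Let $B$ be a multiple of four and let $1\le d+1\le B/200$. There is a single-leg instance with $\theta=1$ for which*
$$\zeta_d-V\ge\frac{\hat Z}{4000\,(d+1)\sqrt B}.$$

**Proof** The leg has $B$ seats, and each sale takes one seat and earns one. In each of the first $n=B/2$ periods, a request arrives with probability $1/2$. In each of the next $3B/4$ periods, a request arrives surely. Let $x_t=1$ if there is a request in period $t\le n$ and $x_t=-1$ otherwise, and let $S=\sum_{t\le n}x_t$. The total demand is $B+S/2$. Hence $\hat Z=B$ and $V=\mathbb E\min\{B,B+S/2\}$.

*Reduction to polynomial approximation.* Let $\mu\in\mathcal P_d$, so that $\mu$ is a polynomial of degree at most $d$ in $x_1,\dots,x_n$. Consider a rule that accepts all requests in the first $n$ periods. After observing these periods, it can make its total consumption $U$ any number in $[B/4+S/2,\,B+S/2]$. We choose as follows.

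- If $S\le0$, take $U=B+S/2$ and $z=U+\operatorname{sgn}(\mu)|S|/2$.
- If $S>0$, take $U=B+\operatorname{sgn}(1-\mu)S/2$ and $z=B$.

These choices are allowed because $|S|\le B/2$. In both cases,
$$U+\mu(z-U)=\min\{B,B+S/2\}+\tfrac12|S|\,|\mu-\mathbf 1(S>0)|.$$
Let $Q=S(2\mu-1)$, a polynomial of degree at most $k=d+1$, and let $\Gamma=\mathbb E\big|Q-|S|\big|$. Taking expectations gives $\Psi(\mu)-V\ge\Gamma/4$. As $2800\sqrt2<4000$, it suffices to prove that $\Gamma\ge\sqrt n/(700k)$.

We may assume that $\Gamma\le\sqrt n$, so that $\mathbb E|Q|\le2\sqrt n$. Let $\omega=\sqrt{100k/n}\le1$ and $H=\cos(\omega S)$. We show that $H$ is nearly orthogonal to $Q$ but not to $|S|$.

*Correlation with $Q$.* The function $H$ is the real part of $\prod_t(\cos\omega+\mathrm i\,x_t\sin\omega)$. Expanding the product shows that $\|\Pi_kH\|^2\le\mathbb P\{Y\le k\}$, where $Y$ is binomial with parameters $n$ and $\sin^2\omega$. Since $\sin^2\omega\ge0.7\,\omega^2$,
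$$\|\Pi_kH\|^2\le e^k\,\mathbb Ee^{-Y}\le\exp\big(k-(1-e^{-1})\,n\sin^2\omega\big)\le e^{-32k}.$$
A polynomial of degree at most $k$ in independent fair signs satisfies $\|Q\|\le e^k\,\mathbb E|Q|$; see Theorem 9.22 of O'Donnell (2014). Therefore
$$|\mathbb E[QH]|\le\|Q\|\,\|\Pi_kH\|\le2\sqrt n\,e^{-15k}.\tag{16}$$

*Correlation with $|S|$.* Let $\varphi(\xi)=\mathbb E\cos(\xi S)=\cos^n\xi$, which is nonnegative because $n$ is even. For an integer $s$, Fejér's integral gives $|s|=\frac1\pi\int_0^\pi\frac{1-\cos s\xi}{1-\cos\xi}\,d\xi$. Hence
$$\mathbb E[|S|H]=\frac1\pi\int_0^\pi\frac{\varphi(\omega)-\frac12\varphi(\omega+\xi)-\frac12\varphi(\omega-\xi)}{1-\cos\xi}\,d\xi.$$
We have $\varphi''(\xi)=n\cos^{n-2}\xi\,(n\sin^2\xi-1)\ge0$ on $[\omega/2,3\omega/2]$. The integrand is therefore nonpositive for $\xi\le\omega/2$.

On $[\omega/2,\pi]$, the term $\varphi(\omega)$ contributes $\varphi(\omega)\cot(\omega/4)/\pi\le\sqrt n\,e^{-50k}$, and the other two terms are nonpositive. On the subinterval $[\omega-1/\sqrt n,\,\omega]$, we have $\varphi(\omega-\xi)\ge1/2$ and $1-\cos\xi\le\omega^2/2$. The last term thus contributes at most $-1/(2\pi\omega^2\sqrt n)$. Altogether,
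$$\mathbb E[|S|H]\le\sqrt n\Big(e^{-50k}-\frac1{200\pi k}\Big).\tag{17}$$

Since $|H|\le1$, inequalities (16) and (17) give
$$\Gamma\ge\mathbb E[(Q-|S|)H]\ge\sqrt n\Big(\frac1{200\pi k}-e^{-50k}-2e^{-15k}\Big)\ge\frac{\sqrt n}{700k}.\qquad\square$$

For fixed $L$ and $\theta$, large $B$ and $1\le d\le\sqrt B$, Propositions 5 and 8 show that the worst-case relative gap of $\zeta_d$ is $1/(d\sqrt B)$, up to logarithmic factors.

## 7 CONCLUSIONS

The deterministic linear program and the time-dependent bid price bound use Lagrange multipliers of degree zero and one. With independent requests, raising the degree to $d$ divides the leading term of the worst-case gap by $d$, up to logarithmic factors and regardless of the number of legs. For fixed itinerary length and load, a polylogarithmic degree gives a gap of smaller order than the worst-case gaps of the revenue allocation and randomized linear programming bounds.

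These are worst-case results for large capacities, and we have not tested the method numerically. On a particular instance, $Z^{\rm RA}$ or $Z^{\rm RLP}$ may be tighter than $\zeta_d$, in which case one can report the smaller value. We leave open whether a relative gap of $o(1/\sqrt B)$ can be reached in polynomial time.

## References

Adelman, D. (2007), 'Dynamic bid prices in revenue management', *Operations Research* 55(4).

Akan, M. and Ata, B. (2009), 'Bid-price controls for network revenue management: Martingale characterization of optimal bid prices', *Mathematics of Operations Research* 34(4).

Alweiss, R., Liu, Y. P. and Sawhney, M. (2021), 'Discrepancy minimization via a self-balancing walk', *ACM Symposium on Theory of Computing*.

Anari, N., Niazadeh, R., Saberi, A. and Shameli, A. (2019), 'Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection', *ACM Conference on Economics and Computation*; arXiv:1807.05477.

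Bampou, D. and Kuhn, D. (2011), 'Scenario-free stochastic programming with polynomial decision rules', *IEEE Conference on Decision and Control*.

Brown, D. B. and Smith, J. E. (2014), 'Information relaxations, duality, and convex stochastic dynamic programs', *Operations Research* 62(6).

Bumpensanti, P. and Wang, H. (2020), 'A re-solving heuristic with uniformly bounded loss for network revenue management', *Management Science* 66(7).

Cetin, S., Chen, Y., Goldberg, D. A. and Zhang, Y. (2025), 'Online stochastic packing with general correlations', preprint.

Kuhn, D., Wiesemann, W. and Georghiou, A. (2011), 'Primal and dual linear decision rules in stochastic and robust optimization', *Mathematical Programming* 130.

Kulkarni, J., Reis, V. and Rothvoss, T. (2024), 'Optimal online discrepancy minimization', *ACM Symposium on Theory of Computing*.

Kunnumkal, S. and Talluri, K. (2016), 'On a piecewise-linear approximation for network revenue management', *Mathematics of Operations Research* 41(1).

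Kunnumkal, S. and Topaloglu, H. (2010), 'Computing time-dependent bid prices in network revenue management problems', *Transportation Science* 44(1).

Laumer, S. and Barz, C. (2023), 'Reductions of non-separable approximate linear programs for network revenue management', *European Journal of Operational Research* 309(1).

Lovász, L., Spencer, J. and Vesztergombi, K. (1986), 'Discrepancy of set-systems and matrices', *European Journal of Combinatorics* 7(2).

Ma, W., MacRury, C. and Zhang, J. (2024), 'Online contention resolution schemes for network revenue management and combinatorial auctions', arXiv:2403.05378.

Ma, Y., Rusmevichientong, P., Sumida, M. and Topaloglu, H. (2020), 'An approximation algorithm for network revenue management under nonstationary arrivals', *Operations Research* 68(3).

Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009), 'Robust stochastic approximation approach to stochastic programming', *SIAM Journal on Optimization* 19(4).

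O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press.

Talluri, K. and van Ryzin, G. (1998), 'An analysis of bid-price controls for network revenue management', *Management Science* 44(11).

Talluri, K. and van Ryzin, G. (1999), 'A randomized linear programming method for computing network bid prices', *Transportation Science* 33(2).

Tong, C. and Topaloglu, H. (2014), 'On the approximate linear programming approach for network revenue management problems', *INFORMS Journal on Computing* 26(1).

Topaloglu, H. (2009), 'Using Lagrangian relaxation to compute capacity-dependent bid prices in network revenue management', *Operations Research* 57(3).

Vera, A. and Banerjee, S. (2021), 'The Bayesian prophet: A low-regret framework for online decision making', *Management Science* 67(3).

Vossen, T. W. M. and Zhang, D. (2015), 'Reductions of approximate linear programs for network revenue management', *Operations Research* 63(6).
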